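# The Price of Dependence in Universal Fixed-Length Quantization of Subgaussian Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayekar and Tyagi showed that a subroutine of their quantizer RATQ is universal for random vectors in $\mathbb R^d$ whose coordinates are subgaussian with variance factor $v$, independent or not. It attains mean square error $dD$ with $\frac d2\log\frac vD$ bits plus an overhead of $O(d\log\log\log\log^*\log\frac vD)$ bits. We prove that the least possible overhead is
$$\tfrac34\log d+O(1),$$
uniformly over all $d\ge1$ and $D\le v/4$. Independent coordinates need only $\frac12\log d+O(1)$. The lower bound holds for a single known source with exactly Gaussian coordinates, so dependence can make a Gaussian-marginal source harder to quantize by an unbounded number of bits.

Without shared randomness, the least overhead is $\frac74\log d+O(\log\log d)$ for $D\le v/d^{10}$.

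We also show that Gaussian tails are critical. For marginals proportional to $e^{-|x|^p}$, the worst dependence costs, at high resolution, a bounded number of bits if $p>2$, exactly $\frac14\log\frac d{3e}+o(1)$ bits if $p=2$, and $\Theta(d)$ bits if $p<2$.

## 1 Introduction

Many gradient quantizers first apply a randomized Hadamard transform, which produces subgaussian but dependent coordinates. Mayekar and Tyagi [1] therefore analyzed the main subroutine of RATQ under an assumption on the marginals alone. This gave them a fixed-length quantizer that nearly attains the Gaussian rate-distortion function for every vector with subgaussian coordinates [1, Theorem 6.5].

We ask how far that theorem can be improved. It is natural to guess that the iid Gaussian vector is the hardest source in the class, since it has the largest Shannon rate-distortion function. For fixed-length codes this guess is false. We construct a source that is hardest up to a constant number of bits, and a universal quantizer that matches it.

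### 1.1 Prior work

Scalar companding already reduces the overhead in [1] to $O(d)$; see Lemma 2.1. Recently, Feng et al. [2] showed that a dithered scalar quantizer designed for the Gaussian keeps its high-resolution error guarantee for all subgaussian inputs. They also point out that a subgaussian law might concentrate where the error is largest, an effect we quantify in Section 4.

If complexity is ignored, a vanishing overhead per coordinate follows from classical spherical codes [3, 4] and a quantized gain. Our concern is the exact size of the overhead. For memoryless sources the term $\frac12\log d$ is well known. Wyner [5] proved it achievable for Gaussians, and Zhang, Yang, and Wei [6] proved it tight for finite alphabets. General one-shot bounds appear in [7]. Universal coding typically pays another $\frac12\log d$ per unknown parameter [8]; see [9] for minimax results with variable-length codes. We know of no earlier determination of the overhead when only the marginals are constrained.

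That dependence can hurt for some marginals is implicit in classical work. The fixed-rate distortion of a mixture is the average over its ergodic components [10], and rate-distortion functions need not be concave in the source [11]. For Gaussian marginals, however, this mechanism has no first-order effect.

At high resolution our problem becomes one of maximizing a Rényi entropy. This entropy is not subadditive [12]. Its maximum rate under marginal constraints was found in [13] for a fixed order, and moment bounds appear in [14]. Our order, $d/(d+2)$, tends to one with the dimension.

### 1.2 Our contributions

The table gives the least overhead above $\frac d2\log\frac vD$, in bits for the whole vector. All implied constants are absolute.

| Coordinates | Shared randomness | Least overhead | Range |
|---|---|---|---|
| subgaussian, independent | yes | $\frac12\log d+O(1)$ | $D\le v/4$ |
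| subgaussian, arbitrarily dependent | yes | $\frac34\log d+O(1)$ | $D\le v/4$ |
| subgaussian, arbitrarily dependent | no | $\frac74\log d+O(\log\log d)$ | $D\le v/d^{10}$ |

The second row is our main result (Theorem 3.1). The first is the classical benchmark, which we reprove uniformly in $D$. In the third row (Theorem 4.1), the upper bound holds for all $D\le v/4$, but we do not prove the lower bound outside the stated range. Theorem 6.1 gives the transition at Gaussian tails.

These results are information theoretic. Our optimal codebooks are unstructured and lack the computational efficiency of RATQ.

### 1.3 Remarks on techniques

The exponent $\frac14$ has a simple explanation. Let all coordinates share a random variance that fluctuates by $\epsilon$ around one. Distortion is linear in the variance, so the quantizer gains nothing on average. But it must locate the variance to accuracy $d^{-1/2}$, which takes about $\log(\epsilon\sqrt d)$ bits.

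The fluctuation also raises the kurtosis of each coordinate by order $\epsilon^2$. Restoring Gaussian marginals lowers the entropy by order $d\epsilon^4$. The hardest choice is therefore $\epsilon\approx d^{-1/4}$.

Our quantizer uses the same tradeoff in reverse. A subgaussian source with a widely varying gain must produce shapes of low kurtosis, so we give those shapes extra codewords. Both bounds use the measure $\|x\|^{-d}\mathrm dx$, whose restriction to small spheres is a Poisson kernel. This makes the estimates uniform in $D$.

The derandomization in Section 4 adapts Rogers' covering argument [15].

### 1.4 Organization

Section 2 gives the setup. Sections 3 and 4 present the results with and without shared randomness, together with the short proofs. The longer proofs are in Section 5. Section 6 treats other tails.

## 2 The setup and preliminaries

### 2.1 Problem setup

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Entropies and divergences are in nats. The letters $C,c$ denote positive absolute constants that may change from line to line, and $z_-=\max\{-z,0\}$. We identify an absolutely continuous law with its density.

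A *quantizer of precision $\log N$* is a random codebook $\mathcal C\subset\mathbb R^d$ of at most $N$ points, independent of the input and known to encoder and decoder. Rounding the precision up to an integer costs less than one bit. The squared error at $x$ is
$$e(x)=\min_{c\in\mathcal C}\|x-c\|^2 .$$

For a class $\mathcal P$ of laws, let $r^*(\mathcal P,D)$ be the least precision with $\mathbb E\,e(X)\le dD$ for every law in $\mathcal P$. The *overhead* is
$$\Delta(\mathcal P,D)=r^*(\mathcal P,D)-\frac d2\log\frac vD .$$
Define $\Delta_{\rm priv}$ in the same way with a deterministic codebook. This covers quantizers with private randomness, such as the one in [1, Theorem 6.5]: replacing each decoder output by its mean and encoding to the nearest point cannot increase the error.

Let $\mathcal S_d$ be the class of laws satisfying $\mathbb E e^{\lambda X_i}\le e^{\lambda^2v/2}$ for all $\lambda\in\mathbb R$ and all $i$. Let $\mathcal G_d\subset\mathcal S_d$ consist of the laws whose marginals all equal $N(0,v)$. By scaling, we take $v=1$ in all lemmas and proofs. Then $\mathbb EX_i^2\le1$ and $\mathbb EX_i^4\le C$ on $\mathcal S_d$.

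### 2.2 Benchmarks from prior results

Shannon's converse gives $\Delta\ge0$ for the iid Gaussian source. A standard compander gives an upper bound.

**Lemma 2.1.** For each $n\ge1$ there is a deterministic scalar quantizer with $2n-1$ levels and $|x-\hat x|\le(1+|x|)^2/n$. Consequently, for $D\le1/4$, any class with $\mathbb EX_i^4\le C$ has $\Delta_{\rm priv}=O(d)$.

*Proof.* Round $x/(1+|x|)$ toward zero to a multiple of $1/n$, and apply the inverse map. Between the two points, the derivative of the inverse is at most $(1+|x|)^2$. For the second claim take $n=\lceil C/\sqrt D\rceil$. ∎

Hence every claim below with an $O(1)$ remainder needs proof only for $d$ larger than an absolute constant.

Put $\alpha=\frac d{d+2}$, $\beta=1-\alpha$, and $h_\alpha(P)=\frac1\beta\ln\int P^\alpha$. Let $V_d$ be the volume of the unit ball. We use two classical results.

**Zador's theorem** [16, Theorem 6.2]. If $P$ has a density and a finite third moment, the least value of $\mathbb E\,e(X)$ over $N$-point codebooks is asymptotic to $J_dN^{-2/d}e^{2h_\alpha(P)/d}$ as $N\to\infty$. Here $J_d>0$ depends only on $d$.

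**Covering density** [15, 17, 18]. The least density $\theta_d$ of a covering of $\mathbb R^d$ by equal balls satisfies $cd\le\theta_d\le Cd\ln d$ for $d\ge2$. Covering a cube $J$ by balls of radius $\rho$ takes at least $\theta_d|J|/(V_d\rho^d)$ balls, as periodic repetition shows. This count is asymptotically attained as $\rho\to0$.

### 2.3 Gain, shape, and kurtosis

For $x\ne0$, define
$$s=\frac{\|x\|^2}d,\qquad \ell=\ln s,\qquad u=\frac x{\|x\|},\qquad W=\frac{(s-1)^2}s=2\cosh\ell-2\ \ge\ \ell^2 .$$
We use two versions of the excess kurtosis of the shape:
$$\kappa=d\sum_iu_i^4-3,\qquad k=(d+2)\sum_iu_i^4-3 .$$
They satisfy $-2\le\kappa\le k$ and $\kappa_-\le k_-+6/d$.

Let $H_4(z)=z^4-6z^2+3$ and $H(x)=\frac1d\sum_iH_4(x_i)$. Then
$$H=3(s-1)^2+s^2\kappa,\qquad\qquad H/s\ge W/2-12\kappa_- . \tag{1}$$
The inequality is immediate for $s\le12$. For $s>12$, use $s\kappa\ge-2s\ge-\frac52W$.

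The next lemma is the consequence of subgaussianity that drives our upper bounds. Write $m_j=\frac1d\sum_ix_i^j$ and $\xi=\max\{15-m_6,0\}\in[0,15]$.

**Lemma 2.2.** For every law in $\mathcal S_d$ and $0<\gamma\le1/12$,
$$\mathbb E[s+\gamma H-\gamma^2\xi]\le1+C\gamma^3 .$$
In particular, $\mathbb E[s+\gamma H]\le1+C\gamma^2$.

*Proof.* Put $\gamma_0=\gamma/(1-6\gamma)\le2\gamma$ and $\lambda^2=12\gamma_0$. In $\mathbb E\cosh(\lambda X_i)\le e^{\lambda^2/2}$, keep the terms of degree at most six on the left. Subtract one, divide by $\lambda^2/2$, and average over $i$ to get
$$\mathbb E\big[s+\gamma_0m_4+\tfrac25\gamma_0^2m_6\big]\le1+3\gamma_0+6\gamma_0^2+C\gamma_0^3 .$$
Substitute $m_4=H+6s-3$ and $m_6\ge15-\xi$, and divide by $1+6\gamma_0$. The claim follows since $\gamma_0/(1+6\gamma_0)=\gamma$ and $\frac25\gamma_0\le\gamma$. ∎

Let $\mathsf U$ be the uniform law on the unit sphere, and define the scale-invariant measure
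$$\mu(\mathrm dx)=\frac{\mathrm dx}{V_d\|x\|^d}=\frac d2\,\mathrm d\ell\,\mathsf U(\mathrm du). \tag{2}$$
For $\|z\|<1$, the Poisson kernel $K_z(\mathrm d\omega)=\frac{1-\|z\|^2}{\|z-\omega\|^d}\mathsf U(\mathrm d\omega)$ is a probability measure. It integrates each harmonic polynomial to its value at $z$ [19].

**Lemma 2.3.** Let $d\ge2$ and $x\neq0$. In the coordinates $c=x-\rho\|x\|\omega$, with $0<\rho<1$ and $\|\omega\|=1$,
$$\mu(\mathrm dc)=\frac{d\,\rho^{d-1}}{1-\rho^2}\,\mathrm d\rho\,K_{\rho u}(\mathrm d\omega). \tag{3}$$
Moreover, for every $c$ and $t\le1/2$,
$$\mu\{x:\|x-c\|^2\le t\|x\|^2\}\le2t^{d/2}. \tag{4}$$

*Proof.* Identity (3) follows from polar coordinates around $x$ and $\|u-\rho\omega\|=\|\rho u-\omega\|$.

Bound (4) is trivial for $c=0$. Otherwise, the inversion $x^*=\|c\|^2x/\|x\|^2$ preserves $\mu$ and satisfies $\|x^*-c\|/\|c\|=\|x-c\|/\|x\|$. It maps the set in (4) onto the ball of radius $\sqrt t\|c\|$ around $c$. By (3), this ball has measure at most $t^{d/2}/(1-t)$. ∎

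## 3 Main results for quantizers with shared randomness

**Theorem 3.1.** For all $d\ge1$ and $0<D\le v/4$,
$$\Big|\Delta(\mathcal S_d,D)-\frac34\log d\Big|\le C .$$
Moreover, for each $d$ there is a single $P\in\mathcal G_d$ such that $\Delta(\{P\},D)\ge\frac34\log d-C$ for all $D\le v/4$.

### 3.1 The lower bound

For a law $P$ with $\mathbb E_Ps=1$, define the size-biased law $\tilde P(\mathrm dx)=s(x)P(\mathrm dx)$. The following converse says that $P$ is hard to quantize if $\tilde P$ is close to a law that is thinly spread with respect to $\mu$.

**Lemma 3.2.** Suppose that a probability measure $\nu$ satisfies $\nu\le M\mu$ and $\mathrm{KL}(\tilde P\|\nu)\le L$. If $d>4+6L$ and $D\le1/4$, then
$$\Delta(\{P\},D)\ge\log(1/M)-2L\log e-3 .$$

*Proof.* Since the source is fixed, we may fix a realization of the codebook with at most $N$ points and $\mathbb E\,e(X)\le dD$. Put $\tau=e(x)/\|x\|^2$, so that $\mathbb E_{\tilde P}\tau\le D$. Let $D_0=\min\{1/2,(2MN)^{-2/d}\}$.

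By (4) and a union bound, $\nu(\tau\le t)\le(t/D_0)^{d/2}$ for $t\le D_0$. The same bound is trivial for $t>D_0$. Integrating it gives $\mathbb E_\nu(D_0/\tau)^{d/4}\le2$. The Jensen and Donsker–Varadhan inequalities now yield
$$\frac d4\ln\frac{D_0}D\le\mathbb E_{\tilde P}\ln(D_0/\tau)^{d/4}\le L+\ln2 .$$
If $D_0=1/2$, the left side is at least $\frac d4\ln2$, contradicting $d>4+6L$. So $D_0=(2MN)^{-2/d}$, and rearranging proves the claim. ∎

**The hard source.** Fix an even, continuous, compactly supported density $w$ with variance $\sigma^2$. For large $d$, put
$$\epsilon=d^{-1/4},\qquad T=1+\epsilon\Theta,\qquad\Theta\sim w .$$
Let $G$ be the law under which $X\sim N(0,TI_d)$ given $T$. Write $\varphi_t$ for the $N(0,t)$ density and $\varphi=\varphi_1$. The marginals of $G$ equal $\bar\varphi=\mathbb E\varphi_T$, which has tails that are too heavy.

To correct them, set
$$g=\varphi/\bar\varphi,\qquad z(t)=\int\varphi_tg,\qquad f_t=\varphi_tg/z(t).$$
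Note that $\mathbb E_Gz(T)=1$. Under $P$, draw $T$ from its original law reweighted by $z$, and then draw $X_1,\dots,X_d$ independently from $f_T$. Each $X_i$ has density $\bar\varphi g=\varphi$, so $P\in\mathcal G_d$. The coordinates are exchangeable and uncorrelated.

**Lemma 3.3.** For fixed $w$, the laws of $X$ satisfy the following as $d\to\infty$.

1. $\mathrm{KL}(\tilde P\|\tilde G)\le\frac3{16}\sigma^4+o(1)$.
2. $\mathrm d\tilde G/\mathrm d\mu=2d^{-3/4}w_d(\ell/\epsilon)$, where $w_d\to w$ uniformly.
3. Under $\tilde P$, the variable $\ell/\epsilon$ converges in law to $w$.

The proof is in Section 5.1.

*Proof of the lower bound in Theorem 3.1.* Let $w$ be the triangular density on $[-1,1]$. Apply Lemma 3.2 with $\nu=\tilde G$, $L=C$, and $M=Cd^{-3/4}$. For bounded $d$, use the iid Gaussian source instead. ∎

### 3.2 A matching quantizer

Fix $a\in[1,\sqrt d]$ and $D\le1/4$. Let $q$ be the law on $\mathbb R^d$ under which gain and shape are independent, with the following distributions:

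- $\ell$ has density $\frac a2e^{-a|\ell-\ell_0|}$, where $\ell_0=\ln(1-D)$;
- $u$ has density proportional to $e^{\sqrt d\,k_-(u)}$ with respect to $\mathsf U$.

The codebook consists of the origin and $n=\lceil\frac daD^{-d/2}\rceil$ independent samples from $q$.

For a suitable absolute constant $C_0>0$, define a target radius by $\varrho(0)=0$ and
$$\varrho(x)^2=D\|x\|^2\exp\Big(\frac{8(a|\ell(x)|+C_0)}d-\frac{k_-(x)}{8\sqrt d}\Big). \tag{5}$$

**Lemma 3.4.** Let $d\ge16$, $x\ne0$, and $\lambda>0$. If $\lambda\varrho(x)^2<\|x\|^2$, then
$$n\,q\{c:\|x-c\|^2\le\lambda\varrho(x)^2\}\ge\min\{\lambda^{d/8},\lambda^d\}.$$

The proof is in Section 5.2.

Since the origin is a codeword, the lemma gives $\Pr(e(x)>\lambda\varrho(x)^2)\le\exp(-\lambda^{d/8})$ for every $\lambda\ge1$. With $\mathcal E$ a standard exponential variable, Jensen's inequality gives
$$\mathbb E\,e(x)\le\varrho(x)^2\,\mathbb E\max\{1,\mathcal E\}^{8/d}\le2^{8/d}\varrho(x)^2 . \tag{6}$$

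To average (5) over the source, we use the bound
$$e^{b|\ell|}\le1+b|\ell|+b^2\big(e^{|\ell|}-1-|\ell|\big)\le1+b\sqrt W+b^2W,\qquad 0\le b\le1. \tag{7}$$

**Lemma 3.5.** For $a=d^{1/4}$ and large $d$, every law in $\mathcal S_d$ satisfies $\mathbb E\varrho(X)^2\le dDe^{C/d}$.

*Proof.* Put $b=8d^{-3/4}$ and $\gamma=1/(192\sqrt d)$. We have $b\sqrt W\le b^2/\gamma+\gamma W/4$, and $b^2\le\gamma/4$ for large $d$. So (7) gives
$$e^{b|\ell|}\le1+C/d+\gamma W/2 .$$
Since $k_-\le2$, we also have $e^{-k_-/(8\sqrt d)}\le1-12\gamma k_-$. Multiply the two bounds, and use $\kappa_-\le k_-+6/d$ and (1):
$$\frac{\varrho^2}{dDe^{8C_0/d}}\le s\Big(1+\frac Cd+\frac{\gamma W}2-12\gamma\kappa_-\Big)\le s+\gamma H+\frac{Cs}d .$$
The resulting bound also holds at $x=0$. Take expectations and apply Lemma 2.2. ∎

*Proof of the upper bound in Theorem 3.1.* By (6) and Lemma 3.5, the mean square error is at most $dDe^{C/d}$. Run the construction with $De^{-C/d}$ in place of $D$. This attains error $dD$ with $O(d^{3/4}D^{-d/2})$ codewords. ∎

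### 3.3 Comparison with two neighboring classes

Let $\mathcal I_d\subset\mathcal S_d$ consist of the laws with pairwise independent coordinates. Let $\mathcal M_d$ consist of all laws with $\mathbb EX_i^2\le v$ and $\mathbb EX_i^4\le4v^2$. The gain is concentrated in the first class, and it is effectively a free parameter in the second. The class $\mathcal S_d$ has overhead halfway between them.

**Proposition 3.6.** Uniformly in $d\ge1$ and $D\le v/4$,
$$\Delta(\mathcal I_d,D)=\tfrac12\log d+O(1),\qquad\Delta(\mathcal M_d,D)=\log d+O(1).$$

*Proof.* For the upper bounds, put $b=8a/d$. By (7) and Cauchy–Schwarz,
$$\mathbb E[se^{b|\ell|}]\le\mathbb Es+b\sqrt{\mathbb E(s-1)^2}+b^2\,\mathbb E(s-1)^2 .$$
For $\mathcal M_d$, take $a=1$; the right side is at most $1+C/d$. For $\mathcal I_d$, take $a=\sqrt d$ and write $\mathbb Es=1-\delta$. Then $\mathbb E(s-1)^2\le\delta^2+C/d$, so the right side is again at most $1+C/d$ once $b\le1/2$. Conclude by (5) and (6) as before.

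For the lower bounds, let $X\sim N(0,TI_d)$ given $T$, and apply Lemma 3.2 with $\nu=\tilde P$ and $L=0$. Under $\tilde P$, the variable $s$ is the product of a size-biased $T$ and an independent $\chi^2_{d+2}/d$.

For $T=1$, the density of $\ell$ is at most $C\sqrt d$ by Stirling's formula, so (2) gives $M=C/\sqrt d$. For $T$ uniform on $[1/2,3/2]$, the source lies in $\mathcal M_d$ and the density of $\ell$ is at most $C$, so $M=C/d$. ∎

## 4 Main results for quantizers without shared randomness

When the codebook is fixed, a source can place its mass at the points farthest from all codewords. This costs about $\log d$ additional bits.

**Theorem 4.1.** Let $d\ge2$.

(a) For $D\le v/4$, we have $\Delta_{\rm priv}(\mathcal S_d,D)\le\frac74\log d+\log\log d+C$.

(b) For $D\le v/d^{10}$, we have $\Delta_{\rm priv}(\mathcal S_d,D)\ge\frac74\log d-C$.

(c) Both the lower and the upper limit of $\Delta_{\rm priv}(\mathcal S_d,D)$ as $D\to0$ equal
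$$\frac34\log d+\log\theta_d+\frac14\log\frac{\pi^2e}3+o(1)\qquad(d\to\infty).$$

By (c), closing the $\log\log d$ gap at high resolution is equivalent to determining the order of $\theta_d$. Parts (b) and (c) are proved in Section 5.4.

*Proof of (a).* Let $d$ be large, and take $q,n,\varrho$ from Section 3.2 with $a=d^{1/4}$. Start with the origin and $\lceil4nd\ln d\rceil$ independent samples from $q$.

Call $x\ne0$ *missed* if its distance to these points exceeds $\varrho(x)$. By Lemma 3.4 with $\lambda=1$, each $x$ is missed with probability at most $d^{-4d}$. Fix a realization for which the missed set has $q$-measure at most $d^{-4d}$.

Call $x$ *bad* if its distance to the codebook exceeds $(1+3/d)\varrho(x)$. A bad point has $\varrho(x)<\|x\|$. Let $B_x$ be the ball of radius $d^{-2}\varrho(x)$ around it.

Since $\|\nabla\ell\|=2/\|x\|$ and $\|\nabla k\|\le4(d+2)/\|x\|$, the local Lipschitz constant of $\ln\varrho$ is at most $C\sqrt d/\|x\|$. Thus $\varrho$ stays within a factor $e^{\pm1/d}$ of $\varrho(x)$ on $B_x$, and every point of $B_x$ is missed. Lemma 3.4 with $\lambda=d^{-4}$ gives $q(B_x)\ge d^{-4d}/n$.

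A maximal disjoint family of such balls therefore has at most $n$ members. Add their centers to the codebook. For any bad $x$, the ball $B_x$ meets a chosen ball $B_{x'}$. Comparing radii at a common point gives $\varrho(x')\le e^{2/d}\varrho(x)$, so $\|x-x'\|\le3d^{-2}\varrho(x)$.

The final codebook has $O(nd\ln d)$ points and satisfies $e(x)\le(1+3/d)^2\varrho(x)^2$ everywhere. Apply Lemma 3.5 and replace $D$ by $De^{-C/d}$. ∎

## 5 Main proofs

### 5.1 Proof of Lemma 3.3

Constants in this proof may depend on $w$.

**Step 1: The correction is small.** Write $\bar\varphi/\varphi=1+\eta$. The heat equation gives $\partial_t^2\varphi_t|_{t=1}=H_4\varphi/4$. It also gives $|\partial_t^3\varphi_t|\le Ce^{x^2/100}\varphi$ for $t$ near one. Since $\mathbb E\Theta=0$, Taylor's theorem yields
$$\eta(x)=\frac{\epsilon^2\sigma^2}8H_4(x)+O\big(\epsilon^3e^{x^2/100}\big).$$

For $1\le t\le2$ we have $\varphi_t\ge\varphi/\sqrt2$, and $T\ge1$ with probability $1/2$. Hence $1+\eta\ge1/3$. It follows that $|g-1|\le3|\eta|$ and $\ln g=-\eta+\eta^2/2+O(|\eta|^3)$.

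Using $\mathbb E_\varphi\eta=0$ and $\mathbb E_\varphi H_4^2=24$, we obtain
$$\mathbb E_\varphi\ln g=\tfrac3{16}\sigma^4\epsilon^4+O(\epsilon^5),\qquad\mathbb E_\varphi[x^2\ln g]=O(\epsilon^2). \tag{8}$$
Also, uniformly over the support of $T$,
$$z(t)=1+O(\epsilon^2),\qquad\int x^2f_t=t+O(\epsilon^2),\qquad\int x^4f_t=O(1). \tag{9}$$

**Step 2: The divergence.** For the joint laws of $(T,X)$,
$$\frac{\mathrm dP}{\mathrm dG}=g(X_1)\prod_{i=2}^d\frac{f_T(X_i)}{\varphi_T(X_i)} .$$
Both $X_1^2\cdot P$ and $X_1^2\cdot G$ are probability measures. Discarding $T$ and randomly permuting the coordinates maps them to $\tilde P$ and $\tilde G$. By data processing and conditional independence,
$$\mathrm{KL}(\tilde P\|\tilde G)\le\mathbb E_\varphi[x^2\ln g]+(d-1)\,\mathbb E_P\Big[\Big(\int x^2f_T\Big)\mathrm{KL}(f_T\|\varphi_T)\Big].$$
Furthermore,
$$\mathbb E_P\mathrm{KL}(f_T\|\varphi_T)=\mathbb E_\varphi\ln g-\mathbb E_P\ln z(T)\le\mathbb E_\varphi\ln g,$$
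because the subtracted term is the divergence between the two laws of $T$. Claim 1 follows from (8), (9), and $d\epsilon^4=1$.

**Step 3: The gain.** The law $\tilde G$ is rotation invariant. Under it, $\ell/\epsilon$ is a sum of two independent terms. The first, $\epsilon^{-1}\ln T$, has density $e^{2\epsilon y}w((e^{\epsilon y}-1)/\epsilon)$, which tends to $w$ uniformly. The second, $\epsilon^{-1}\ln(\chi^2_{d+2}/d)$, tends to zero in probability. Since $w$ is bounded and uniformly continuous, the density $w_d$ of the sum tends to $w$ uniformly. Claim 2 follows from (2).

Under $P$, (9) shows that the law of $\Theta$ tends to $w$ and that $\mathbb E(s-T)^2=O(1/d)=o(\epsilon^2)$. So $\ell/\epsilon$ converges in law to $w$ under $P$. The total variation distance between $P$ and $\tilde P$ is at most $\mathbb E_P|s-1|\to0$, which proves Claim 3. ∎

### 5.2 Proof of Lemma 3.4

**Step 1: The normalizing constant.** For each $b>0$ there is $C_b$, independent of $d$, such that
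$$\mathbb E_{\mathsf U}\,e^{b\sqrt d\,k_-}\le C_b. \tag{10}$$
To see this, let $Z$ be a standard Gaussian vector. Its gain and shape are independent, with $\mathbb Es=1$ and $\mathbb Es^2=1+2/d$. So $\mathbb E[H(Z)\mid u]=k(u)$. Jensen's inequality and $H_4\ge-6$ give
$$\mathbb Ee^{-b\sqrt d\,k}\le\big(\mathbb Ee^{-bH_4(Z_1)/\sqrt d}\big)^d\le\big(1+12b^2e^{6b}/d\big)^d .$$
Now use $e^{b\sqrt dk_-}\le1+e^{-b\sqrt dk}$.

By (2) and (10),
$$n\frac{\mathrm dq}{\mathrm d\mu}\ge\frac{D^{-d/2}}C\exp\big(-a|\ell-\ell_0|+\sqrt d\,k_-\big). \tag{11}$$

**Step 2: The gain of a nearby codeword.** Fix $t=De^y\le1/2$ and $\rho$ with $te^{-2/d}\le\rho^2\le t$. Let $u$ be the shape of $x$, let $\omega\sim K_{\rho u}$, and put $c=x-\rho\|x\|\omega$.

The polynomials $\langle u,\cdot\rangle$ and $\langle u,\cdot\rangle^2-\|\cdot\|^2/d$ are harmonic. So $\langle u,\omega\rangle$ has mean $\rho$ and variance $(1-\rho^2)/d$. Therefore
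$$R=\|c\|^2/\|x\|^2=1+\rho^2-2\rho\langle u,\omega\rangle$$
has mean $1-\rho^2$ and variance at most $1/d$. Since $R\ge(1-\rho)^2>1/12$, we get $\mathbb E|\ln R-\ln(1-\rho^2)|\le12/\sqrt d$.

As $\rho^2$ and $D$ are at most $1/2$,
$$|\ln(1-\rho^2)-\ell_0|\le2|\rho^2-D|\le|\ln(\rho^2/D)|\le|y|+2/d .$$
Using $\ell(c)=\ell(x)+\ln R$ and $a\le\sqrt d$, we conclude that
$$\mathbb E\,a|\ell(c)-\ell_0|\le a|\ell(x)|+a|y|+14. \tag{12}$$

**Step 3: The shape of a nearby codeword.** The polynomial $(d+2)\sum_ix_i^4-3\|x\|^4$ is harmonic, so $k$ is a spherical harmonic of degree four. The law of $c$ is invariant under orthogonal maps fixing $u$. Let $z$ be the cosine of the angle between $c$ and $x$. The Funk–Hecke formula [20] gives
$$\mathbb E[k(c)\mid z]=\Big(z^4-\frac{6z^2(1-z^2)}{d-1}+\frac{3(1-z^2)^2}{d^2-1}\Big)k(x).$$
Here $z^2\ge1-\rho^2\ge1/2$, so the bracket is at least $\frac14-\frac3{2(d-1)}\ge\frac18$. By convexity of the negative part,
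$$\mathbb E\,k_-(c)\ge k_-(x)/8. \tag{13}$$

**Step 4: Completing the proof.** Put $A=a|\ell(x)|+C_0$ and $B=\sqrt d\,k_-(x)/8$. Apply Jensen's inequality to (11) under $K_{\rho u}$, using (12) and (13). Then integrate over $\rho$ using (3). The range of $\rho$ in Step 2 carries $\mu$-measure at least $(1-e^{-1})t^{d/2}$. For $C_0$ large enough, this gives
$$n\,q\{c:\|x-c\|^2\le De^y\|x\|^2\}\ge\exp\big(\tfrac d2y-a|y|-A+B\big)\qquad\text{if }De^y\le\tfrac12 .$$

Let $\Psi(y)=\min\{dy/8,dy\}$. Since $a\le d/4$, the right side is at least $e^{\Psi(y)-A+B}$.

This weaker bound also holds when $1/2<De^y<1$. Indeed, $y_1=\ln\frac1{2D}$ is at least $\ln2$, so $y/2\le y_1\le y$. The display at $y_1$ has exponent at least $dy_1/4-A+B$.

Finally, take $y=(8A-B)/d+\ln\lambda$, so that $De^y\|x\|^2=\lambda\varrho(x)^2$. The function $\Psi$ is superadditive, and $\Psi((8A-B)/d)\ge A-B$ since $A,B\ge0$. Hence $\Psi(y)-A+B\ge\Psi(\ln\lambda)$. ∎

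### 5.3 The largest Rényi entropy

For a positive function $F$ and a measurable set $E$, Hölder's inequality and $\alpha/\beta=d/2$ give
$$\int_EP^\alpha\le\big(\mathbb E_P[F\mathbf 1_E]\big)^\alpha\Big(\int F^{-d/2}\Big)^\beta. \tag{14}$$
In particular, $h_\alpha(P)\le\ln\int F^{-d/2}$ whenever $\mathbb E_PF\le1$. The next lemma gives an asymptotically matching pair $(P,F)$. Put
$$\zeta_d=\ln(V_dd^{d/2})+\frac34\ln d+\frac14\ln\frac{\pi^2e}3 .$$

**Lemma 5.1.** As $d\to\infty$, the following hold.

(i) There are densities $P_d\in\mathcal G_d$ with $h_\alpha(P_d)\ge\zeta_d-o(1)$.

(ii) There are continuous functions $F_d$ with $\mathbb EF_d\le1$ on $\mathcal S_d$ and $\ln\int F_d^{-d/2}=\zeta_d+o(1)$. They satisfy $c_d(1+\|x\|)^4\le F_d\le s+|H|$ for some $c_d>0$.

*Proof of (i).* Let $P$ be the hard source. We have $\int P^\alpha=\mathbb E_{\tilde P}(\tilde Ps^{d/2})^{-\beta}$ and $\mathrm d\tilde P/\mathrm d\mu=V_dd^{d/2}\tilde Ps^{d/2}$. Jensen's inequality and Lemma 3.3 give
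$$h_\alpha(P)-\ln(V_dd^{d/2})\ge-\mathbb E_{\tilde P}\ln\frac{\mathrm d\tilde P}{\mathrm d\mu}\ge\ln\frac{d^{3/4}}2-\frac{3\sigma^4}{16}-\mathbb E_{\tilde P}\ln w_d(\ell/\epsilon)-o(1).$$

For each $\delta>0$, eventually $w_d\le w+\delta$, and $\ln(w+\delta)$ is bounded and continuous. By Claim 3 of Lemma 3.3, and then letting $\delta\to0$, the upper limit of the last expectation is at most $\int w\ln w$.

Now let $w$ approach, in variance and entropy, the Gaussian density with $\sigma^4=4/3$. The constant term tends to
$$-\ln2-\tfrac14+\tfrac12\ln(2\pi e\sigma^2)=\tfrac14\ln(\pi^2e/3).$$
A diagonal choice of $w$ finishes the proof.

*Proof of (ii).* Put $\gamma_*=1/\sqrt{12}$, $\gamma=\gamma_*/\sqrt d$, and $F=s+\gamma H-\gamma^2\xi$. Take $F_d=F/(1+C\gamma^3)$ with $C$ from Lemma 2.2. This normalization changes $\ln\int F^{-d/2}$ by $o(1)$.

Let $\delta=12\gamma\kappa_-+30\gamma^2$, which is at most $1/2$ for large $d$. From (1), $\xi\le15$, and $1/s\le W+2$, we get for large $d$
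$$F/s\ge1+\gamma W/4-\delta\ge(1+\gamma W/4)\,e^{-2\delta}. \tag{15}$$
This gives the pointwise lower bound on $F_d$. The upper bound is clear.

Substituting $\ell=d^{-1/4}y$ in (2),
$$\int F^{-d/2}=V_dd^{d/2}\,\frac{d^{3/4}}2\int_{\mathbb R}\mathbb E_{\mathsf U}(F/s)^{-d/2}\,\mathrm dy .$$
Fix $y$, and realize $u$ as the shape of a standard Gaussian vector. The identity in (1) for that vector and the central limit theorem give $\sqrt d\,\kappa\Rightarrow\sqrt{24}\,Z$, with $Z$ standard normal. The law of large numbers gives $m_6\to15$, so $\xi\to0$ in probability. Since $F/s=1+\gamma(3W+s\kappa)-\gamma^2\xi/s$,
$$(F/s)^{-d/2}\Rightarrow\exp\big(-\tfrac32\gamma_*y^2-\sqrt6\,\gamma_*Z\big).$$

By (15), $W\ge\ell^2$, and Bernoulli's inequality, $(F/s)^{-d/2}\le e^{d\delta}/(1+\gamma_*y^2/8)$. By (10), $e^{d\delta}$ is bounded in $L^2(\mathsf U)$. We may therefore pass to the limit in the expectation and then in the integral. The integral tends to
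$$\sqrt{2\pi/(3\gamma_*)}\;e^{3\gamma_*^2}=2(\pi^2e/3)^{1/4}. \qquad∎$$

### 5.4 Proof of Theorem 4.1(b) and (c)

Let $d$ be large, and take $P=P_d$ and $F=F_d$ from Lemma 5.1.

**Step 1: Moving the source away from the codewords.** Fix an $N$-point codebook with error at most $dD$ on $\mathcal S_d$, and let $0<\delta\le1/2$. Tile $\mathbb R^d$ by closed cubes $J$ of side $\delta^2$. Let $x_J$ maximize $e$ on $J$, and put $\rho_J^2=e(x_J)$.

Let $Y=\sqrt{1-\delta^2}\,X$ with $X\sim P$, and put $\pi_J=\Pr(Y\in J)$. Given $Y\in J$, set
$$X'=\begin{cases}x_J&\text{with probability }1-\delta,\\[2pt] Y-\frac{1-\delta}\delta(x_J-Y)&\text{with probability }\delta.\end{cases}$$
Given $Y$, each coordinate of $X'-Y$ is centered and lies in an interval of length $\delta$. By Hoeffding's lemma, $X'_i$ has variance factor $1-\delta^2+\delta^2/4\le1$. So the law of $X'$ is in $\mathcal S_d$, and
$$\sum_J\pi_J\rho_J^2\le dD/(1-\delta). \tag{16}$$

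**Step 2: Counting codewords.** Call $J$ *good* if $\rho_J\le\delta^3/2$. Let $N_J$ be the number of codewords in the interior of $J$. If $J$ is good, the balls of radius $\rho_J$ around these codewords cover the concentric cube of side $(1-\delta)\delta^2$. Hence
$$N_JV_d\rho_J^d\ge\theta_d(1-\delta)^d|J| .$$
Let $P_Y$ be the density of $Y$. The Jensen and Hölder inequalities, (16), and $2\alpha=d\beta$ give
$$\sum_{J\text{ good}}\int_JP_Y^\alpha\le\sum_{J\text{ good}}(\pi_J\rho_J^2)^\alpha(|J|\rho_J^{-d})^\beta\le\Big(\frac{dD}{1-\delta}\Big)^\alpha\Big(\frac{NV_d}{\theta_d(1-\delta)^d}\Big)^\beta .$$

Let $E$ be the set of values of $X$ for which $Y$ is not in a good cube. By (16), $P(E)\le8dD/\delta^6$. Since $P$ has Gaussian marginals, $\mathbb E_PF^2\le C$. Also, $(\int F^{-d/2})^\beta\le C$ and $\alpha/2\ge1/3$. So (14) and Cauchy–Schwarz give $\int_EP^\alpha\le C(dD/\delta^6)^{1/3}$.

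Rescale from $Y$ to $X$, take logarithms, and use $\int P^\alpha\ge1$. Whenever the last logarithm below is defined, we obtain
$$\ln N-\frac d2\ln\frac1D\ge\ln\theta_d+h_\alpha(P)-\ln(V_dd^{d/2})-Cd\delta+\frac1\beta\ln\Big(1-C\big(dD/\delta^6\big)^{1/3}\Big).$$

For (b), take $\delta=1/d$. When $D\le d^{-10}$, the last two terms are $O(1)$, and we use Lemma 5.1(i) and $\theta_d\ge cd$. For the lower bound in (c), let $D\to0$ and then $\delta\to0$.

**Step 3: The upper bound in (c).** Fix $d$. It suffices to build a codebook with $e(x)\le dDF(x)$ for all $x$.

The product of the scalar quantizers of Lemma 2.1, with $n=\lceil(c_dD)^{-1/2}\rceil$, satisfies this inequality. Keep only the codewords it uses for inputs outside $[-M,M]^d$. There are at most $2d(\frac n{1+M}+1)(2n)^{d-1}$ of them.

Divide $[-M,M]^d$ into small cubes $J$, and cover each optimally by balls of radius $(dD\min_JF)^{1/2}$. The total size $N$ satisfies
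$$\limsup_{D\to0}ND^{d/2}\le\frac{\theta_d}{V_dd^{d/2}}\sum_J|J|\big(\min_JF\big)^{-d/2}+O_d(1/M).$$
Refine the partition, let $M\to\infty$, and apply Lemma 5.1(ii). ∎

## 6 Application to other tail behaviors

Mayekar and Tyagi suggest extending their approach to other tails. We show that the cost of allowing dependence changes abruptly at the Gaussian.

For $p>0$, let $f(x)=e^{-|x|^p}/A_p$ be a probability density. Define the *price of dependence*
$$\Pi_d(p)=\sup_P\lim_{D\to0}\big[r^*(\{P\},D)-r^*(\{f^{\otimes d}\},D)\big],$$
where $P$ ranges over densities on $\mathbb R^d$ with all marginals equal to $f$. By Zador's theorem, the limit exists and equals $(h_\alpha(P)-h_\alpha(f^{\otimes d}))\log e$.

**Theorem 6.1.** For fixed $p$, as $d\to\infty$,
$$\Pi_d(p)=\begin{cases}\frac12\log\frac p{p-2}-\frac1p\log e+o(1),&p>2,\\[3pt]\frac14\log\frac d{3e}+o(1),&p=2,\\[3pt]\Theta(d),&p<2.\end{cases}$$

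*Proof.* Under $f$, the variable $|x|^p$ has mean and variance $1/p$, and the entropy is $h=\ln A_p+1/p$. Since $\int f^\alpha=A_p^\beta\alpha^{-1/p}$,
$$h_\alpha(f^{\otimes d})=dh+1/p+o(1). \tag{17}$$

**The case $p=2$.** Rescale to unit variance. By Lemma 5.1 and (14), $\sup_Ph_\alpha(P)=\zeta_d+o(1)$. Stirling's formula gives $\ln(V_dd^{d/2})=\frac d2\ln(2\pi e)-\frac12\ln(\pi d)+o(1)$. Subtracting (17) leaves $\frac14\ln\frac d{3e}+o(1)$.

**A family of couplings.** For the other cases, let $\psi$ be bounded with $\mathbb E_f\psi=0$ and $\mathbb E_f\psi^2=1$. Put $b=\mathbb E_f[\psi|x|^p]$. By standardizing a truncation of $|x|^p$, we can make $b^2$ arbitrarily close to $1/p$.

For small $t$, the density $g_t=f(1+t\psi)$ satisfies
$$\mathrm{KL}(g_t\|f)=t^2/2+O(|t|^3),\qquad h(g_t)=h+bt-\mathrm{KL}(g_t\|f).$$
For any sufficiently small centered $T$, the mixture $P=\mathbb E\,g_T^{\otimes d}$ has marginals $f$.

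**The case $p<2$.** Choose $b^2>1/2$, and let $T=\pm t$ with equal probabilities. Concavity and Jensen's inequality give
$$\int P^\alpha\ge\mathbb Ee^{\beta d\,h(g_T)}\longrightarrow\mathbb Ee^{2h(g_T)}=e^{2h}\big(1+(2b^2-1)t^2+O(|t|^3)\big).$$
For small fixed $t$, this exceeds $e^{2h}=\lim_d\int(f^{\otimes d})^\alpha$. Since $1/\beta\ge d/2$, we get $\Pi_d(p)=\Omega(d)$. Lemma 2.1 and the Shannon lower bound for $f^{\otimes d}$ give $\Pi_d(p)=O(d)$.

**The case $p>2$, upper bound.** Put $a=1-2/p$ and $F=a+\frac2d\sum_i|x_i|^p$, so that $\mathbb E_PF=1$ for every coupling. A beta integral and Stirling's formula give
$$\int F^{-d/2}=A_p^d\,a^{-d/2}\Big(\frac{ad}2\Big)^{d/p}\frac{\Gamma(ad/2)}{\Gamma(d/2)}=(1+o(1))\frac{e^{dh}}{\sqrt a}.$$
Now apply (14) and (17).

**The case $p>2$, lower bound.** Take $T=\Theta/\sqrt d$, with $\Theta$ bounded and centered, of variance $\sigma^2$. Let $Z$ be an independent standard normal variable. Let $X\sim P$ and $\Lambda=\ln(P/f^{\otimes d})(X)$.

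The conditional central limit theorem gives $(\Theta,d^{-1/2}\sum_i\psi(X_i))\Rightarrow(\Theta,\Theta+Z)$. By data processing and lower semicontinuity of mutual information,
$$dh-h(P)=\mathbb E\Lambda=d\,\mathbb E\,\mathrm{KL}(g_T\|f)-I(\Theta;X)\le\frac{\sigma^2}2-I(\Theta;\Theta+Z)+o(1).$$
In particular, $\mathbb E|\Lambda|\le\mathbb E\Lambda+2/e$ is bounded.

Consider the centered variable
$$Y=-\ln P(X)-h(P)=\sum_i\big(|X_i|^p-1/p\big)-(\Lambda-\mathbb E\Lambda).$$
The conditional central limit theorem also gives $Y/\sqrt d\Rightarrow b\Theta+Z/\sqrt p$. Apply Fatou's lemma to the nonnegative variables $d(e^{\beta Y}-1-\beta Y)$ to get
$$h_\alpha(P)-h(P)=\frac1\beta\ln\big(1+\mathbb E[e^{\beta Y}-1-\beta Y]\big)\ge b^2\sigma^2+\frac1p-o(1).$$
Together with (17), this yields
$$\liminf_{d\to\infty}\Pi_d(p)\ln2\ge(b^2-\tfrac12)\sigma^2+I(\Theta;\Theta+Z).$$

Let $b^2\to1/p$, and let $\Theta$ run through symmetric truncations of $N(0,\frac2{p-2})$. By lower semicontinuity again, the lower limit of the right side is at least $-\frac1p+\frac12\ln\frac p{p-2}$. ∎

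## References

[1] P. Mayekar and H. Tyagi, "RATQ: A universal fixed-length quantizer for stochastic optimization," arXiv:1908.08200, 2019.

[2] Y. Feng, P. Indyk, M. Kapralov, D. Krachun, and B. Prokhorov, "DASHQuant: Provable quantization with a single randomized Hadamard transform," arXiv:2605.13810, 2026.

[3] D. J. Sakrison, "A geometric treatment of the source encoding of a Gaussian random variable," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[4] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[5] A. D. Wyner, "Communication of analog data from a Gaussian source over a noisy channel," *Bell Syst. Tech. J.*, vol. 47, 1968.

[6] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion. Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[7] N. Elkayam and M. Feder, "One shot approach to lossy source coding under average distortion constraints," arXiv:2001.03983, 2020.

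[8] P. A. Chou, M. Effros, and R. M. Gray, "A vector quantization approach to universal noiseless coding and quantization," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[9] A. Mahmood and A. B. Wagner, "Minimax rate-distortion," arXiv:2202.04481, 2022.

[10] R. M. Gray and L. D. Davisson, "Source coding theorems without the ergodic assumption," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[11] R. Ahlswede, "Extremal properties of rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[12] N. Linden, M. Mosonyi, and A. Winter, "The structure of Rényi entropic inequalities," arXiv:1212.0248, 2012.

[13] C. Bunte and A. Lapidoth, "Maximum Rényi entropy rate," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] G. Reeves, "Two-moment inequalities for Rényi entropy and mutual information," arXiv:1702.07302, 2017.

[15] C. A. Rogers, "A note on coverings," *Mathematika*, vol. 4, 1957.

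[16] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[17] H. S. M. Coxeter, L. Few, and C. A. Rogers, "Covering space with equal spheres," *Mathematika*, vol. 6, 1959.

[18] C. A. Rogers, *Packing and Covering*. Cambridge University Press, 1964.

[19] S. Axler, P. Bourdon, and W. Ramey, *Harmonic Function Theory*, 2nd ed. Springer, 2001.

[20] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.
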